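# Evaluation Complexity of Radial Basis Function Trust Region Algorithms on Native Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wild and Shoemaker proved that derivative-free trust region algorithms with radial basis function models converge, but their analysis gives these models no advantage over linear ones. We prove such an advantage when the objective lies in the native space of the radial function, is evaluated exactly, and is interpolated at every point evaluated so far. For a fixed native seminorm and initial gap, a point with gradient norm at most $\epsilon$ is found in $O(n\epsilon^{-3/2})$ evaluations with the cubic, $O(n\epsilon^{-\beta/(\beta-1)})$ with $r^\beta$, $2<\beta<4$, and $O(n\epsilon^{-4/3})$ with Gaussians and multiquadrics. The constants do not depend on the dimension $n$. For $r^\beta$ we prove a matching lower bound for all randomized algorithms in each fixed dimension $n\ge17$. For Gaussians and multiquadrics we prove a nearly matching lower bound, including the factor $n$, when the dimension is large, the initial gap is small, and the objective may contain a known additive term.

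## 1 Introduction

This paper concerns the number of function values needed to find an *$\epsilon$-critical point*, that is, a point with $\|\nabla f(x)\|\le\epsilon$, for the nonconvex problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

Derivatives are unavailable, and evaluations of $f$ are the only cost that we count.

Radial basis function (RBF) models are attractive in this setting because they can interpolate any number of earlier evaluations. Wild and Shoemaker [16] identified a class of radial functions for which trust region algorithms such as ORBIT [15] converge. They left open the question of when an RBF should be preferred to a quadratic model. Their proof draws its accuracy from only $n+1$ of the interpolation points, and it treats the radial part of the model as a perturbation to be kept bounded. It therefore cannot show that the other points help.

The known complexity bounds fall into two groups. The first assumes pointwise bounds on derivatives. With a Lipschitz gradient, fully linear models need $O(n^2\epsilon^{-2})$ evaluations [9], and the optimal order in high dimension is $n\epsilon^{-2}$ [18]. With a Lipschitz Hessian, $O(n^{3/2}\epsilon^{-3/2})$ values [8] or $\tilde O(n^{1/3}\epsilon^{-3/2})$ gradients [1] suffice. No finite number of derivative bounds permits a dimension-free count of fewer than order $\epsilon^{-5/3}$ gradients [19, 20].

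The second group assumes a bound on $f$ in the *native space* of the radial function. This is the usual hypothesis in RBF approximation [14] and in the analysis of kriging-based optimization [5]. For local methods it has so far given $O(n\epsilon^{-2})$ evaluations [17, 21], which is the cost of finite-difference gradient descent.

We show that the native space hypothesis gives much more. The squared native seminorm acts as a budget for the entire run. Each wrong prediction of the model spends part of it, and a wrong prediction in a small trust region spends a large part. Each correct prediction in a large trust region decreases $f$ substantially. Doubling and halving the radius balances the two effects. The orthogonality behind this budget is classical. Similar projection arguments appear in quasi-Newton theory [3], in Powell's least-change models [12], and in the online learning analysis of [10].

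Section 2 introduces native spaces. Section 3 gives the algorithm and a complexity bound for every radial function admitted in [16]. The bound is $O(n\epsilon^{-4/3})$ for Gaussians and multiquadrics and $O(n\epsilon^{-3/2})$ for the cubic. Functions in the cubic native space are only guaranteed a gradient that is Hölder continuous with exponent $1/2$. For that class the pointwise theory gives $O(\epsilon^{-3})$ gradients [6].

Section 4 shows that for the cubic and the other powers $r^\beta$, no algorithm improves on this bound by more than a constant factor in any fixed dimension $n\ge17$. Section 5 treats Gaussians and multiquadrics. There the bound is nearly optimal jointly in $n$ and the other parameters, provided that the dimension is large, the initial gap is small relative to $\epsilon^{1/2}$, and a known additive term is allowed. All results assume exact arithmetic.

## 2 Interpolation Models and Native Spaces

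### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The following conditions on a radial function are those of [16].

**Definition 2.1.** *A function $\phi$ is* admissible *if $\phi\in C^2[0,\infty)$, $\phi'(0)=0$, and $\phi$ is conditionally positive definite of order 2. The last condition means that*

$$\|\lambda\|_\phi^2:=\sum_{i,j}\lambda_i\lambda_j\,\phi(\|y_i-y_j\|)>0$$

*for every nonzero finite combination $\lambda=\sum_i\lambda_i\delta_{y_i}$ of point evaluations that annihilates the affine functions.*

The examples in [16, Table 4.1] are the powers $r^\beta$ with $2<\beta<4$, the Gaussian $\exp(-r^2/\gamma^2)$, and the *multiquadrics*. By multiquadrics we mean $(\gamma^2+r^2)^a$ with $a<0$ or $1<a<2$, and $-(\gamma^2+r^2)^a$ with $0<a<1$. Here $\gamma>0$.

### 2.2 Native Spaces

The *native seminorm* of a function $g$ is $|g|_\phi=\sup_\lambda \lambda(g)/\|\lambda\|_\phi$, with $\lambda$ as in Definition 2.1. The native space consists of the functions with $|g|_\phi<\infty$. For the Gaussian, $|g|_\phi$ is at most the usual reproducing kernel Hilbert space norm.

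We use the following standard facts [14, Chapter 10]. The seminorm comes from a semi-inner product and vanishes exactly on the affine functions. For admissible $\phi$, every function in the native space is continuously differentiable. If a finite set $\mathcal Y$ contains $n+1$ affinely independent points, then $g$ has a unique interpolant on $\mathcal Y$ of the form

$$I_{\mathcal Y}g=\sum_{y_j\in\mathcal Y}\lambda_j\phi(\|\cdot-y_j\|)+\text{affine},$$

where $\lambda$ annihilates the affine functions. It satisfies $|I_{\mathcal Y}g|_\phi^2=\|\lambda\|_\phi^2=\lambda(g)$. On the native space, $I_{\mathcal Y}$ is an orthogonal projection. Hence, for $\mathcal Y_0\subseteq\mathcal Y_1\subseteq\cdots$,

$$|g-I_{\mathcal Y_k}g|_\phi\le|g|_\phi,\qquad \sum_k|I_{\mathcal Y_{k+1}}g-I_{\mathcal Y_k}g|_\phi^2\le|g|_\phi^2. \tag{2.1}$$

**Definition 2.2.** *Given a starting point $x_0$, a known function $\psi\in C^1(\mathbb R^n)$, and $F,R>0$, let*

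$$\mathcal F(\psi,F,R)=\{f:\ |f-\psi|_\phi\le R,\ \ f(x_0)-\inf f\le F\}.$$

The main case is $\psi=0$. A nonzero $\psi$ represents a cheap low-fidelity model whose error is fitted by an RBF, as in [11].

The radial function enters our upper bound only through the modulus $\omega\geq 0$ defined by

$$\omega(\Delta)^2=2\sup_{0<r\le\Delta}\max\left\{|\phi''(r)-\phi''(0)|,\ \left|\frac{\phi'(r)}{r}-\phi''(0)\right|\right\}.$$

It does not depend on $n$, and $\omega(\Delta)\to0$ as $\Delta\to0$. For $r^\beta$ we have $\omega(\Delta)^2=2\beta(\beta-1)\Delta^{\beta-2}$. For Gaussians and multiquadrics, $\omega(\Delta)\le C_\phi\Delta$ for all $\Delta$.

**Lemma 2.3.** *Let $\phi$ be admissible and $|g|_\phi<\infty$. Then*

$$\|\nabla g(x)-\nabla g(y)\|\le\omega(\|x-y\|)\,|g|_\phi. \tag{2.2}$$

*If $g$ vanishes on the stencil $\mathcal S_h(x)=\{x,x+he_1,\dots,x+he_n\}$, then $\|\nabla g(x)\|\le\sqrt n\,\omega(h)|g|_\phi$.*

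*Proof.* The function $\phi(\|\cdot\|)$ is twice continuously differentiable [16, Lemma 4.2]. Its Hessian $\Theta(z)$ has eigenvalues $\phi''(r)$ and $\phi'(r)/r$, where $r=\|z\|$, and $\Theta(0)=\phi''(0)I$. For a unit vector $v$, the functional

$$\lambda=\tau^{-1}(\delta_{x+\tau v}-\delta_x-\delta_{y+\tau v}+\delta_y)$$

annihilates the affine functions. As $\tau\to0$,

$$\|\lambda\|_\phi^2\to2v^T(\Theta(x-y)-\Theta(0))v\le\omega(\|x-y\|)^2 .$$

This proves (2.2). For the second claim, Rolle's theorem gives a zero of each $\partial_ig$ within distance $h$ of $x$. □

## 3 A Trust Region Method That Keeps Every Point

Algorithm 1 differs from ORBIT in three ways. It never discards a point, it uses a small stencil at each new iterate, and it asks more of the step than Cauchy decrease. It needs no bound on the model Hessians.

---

**Algorithm 1** RBF trust region algorithm with full memory.

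**1.0. Input** $x_0$, $\Delta_0>0$, $\epsilon>0$, $h>0$. Evaluate $f$ on $\mathcal Y_0=\mathcal S_h(x_0)$. For $k=0,1,\dots$ do the following.

**1.1. Form the model** $m_k=\psi+I_{\mathcal Y_k}(f-\psi)$. If $\|\nabla m_k(x_k)\|\le3\epsilon/4$, return $x_k$.

**1.2. Find a step** with $0<\|s_k\|\le\Delta_k$ and

$$m_k(x_k)-m_k(x_k+s_k)\ge\tfrac\epsilon2\|s_k\|, \tag{3.1}$$

such that either $\|s_k\|=\Delta_k$ or $\|\nabla m_k(x_k+s_k)\|\le\epsilon/2$.

**1.3. Evaluate** $f(x_k+s_k)$ and set $\rho_k=\dfrac{f(x_k)-f(x_k+s_k)}{m_k(x_k)-m_k(x_k+s_k)}$.

**1.4. Accept or reject.** If $\rho_k\ge\frac12$, set $x_{k+1}=x_k+s_k$ and evaluate $f$ on $\mathcal S_h(x_{k+1})$. Otherwise set $x_{k+1}=x_k$. Let $\mathcal Y_{k+1}$ consist of all points evaluated so far.

**1.5. Update the radius.** Call the iteration *successful* if $\rho_k\ge\frac12$ and $\|s_k\|=\Delta_k$. Set $\Delta_{k+1}=2\Delta_k$ in that case and $\Delta_{k+1}=\Delta_k/2$ otherwise.

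---

Step 1.2 does not require global minimization. Follow a steepest descent curve of $m_k$ from $x_k$ until it reaches the trust region boundary or the gradient norm falls to $\epsilon/2$. The model decreases by at least $\epsilon/2$ per unit of arc length. So the curve has finite length, and its endpoint satisfies (3.1).

We assume that the stencil is small enough that

$$\sqrt n\,\omega(h)R\le\epsilon/16. \tag{3.2}$$

This is the algorithm's only use of $R$, and a smaller $h$ does not change our bound. By (2.1) and Lemma 2.3,

$$\|\nabla f(x_k)-\nabla m_l(x_k)\|\le\epsilon/16\qquad\text{for all } l\ge k. \tag{3.3}$$

The next lemma shows that an unsuccessful iteration spends part of the budget (2.1).

**Lemma 3.1.** *Let $\phi$ be admissible, let $f\in\mathcal F(\psi,F,R)$, and assume (3.2). If iteration $k$ is unsuccessful and the algorithm does not stop at iteration $k+1$, then*

$$\omega(\Delta_k)\,|m_{k+1}-m_k|_\phi\ge\epsilon/8 .$$

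*Proof.* Let $d=m_{k+1}-m_k$. By (3.3), $\|\nabla d(x_k)\|\le\epsilon/8$. In view of (2.2), it suffices to find a point in the trust region where $\|\nabla d\|\ge\epsilon/4$.

Suppose that $\rho_k<\frac12$. We have $d(x_k)=0$, and (3.1) gives

$$d(x_k+s_k)=(1-\rho_k)\big(m_k(x_k)-m_k(x_k+s_k)\big)\ge\tfrac\epsilon4\|s_k\| .$$

The mean value theorem supplies the point.

Otherwise the step was accepted and $\|s_k\|<\Delta_k$. Then $\|\nabla m_k(x_{k+1})\|\le\epsilon/2$ and $\|\nabla m_{k+1}(x_{k+1})\|>3\epsilon/4$, so $x_{k+1}$ is such a point. □

**Theorem 3.2.** *Let $\phi$ be admissible, let $f\in\mathcal F(\psi,F,R)$, and assume (3.2). Algorithm 1 returns an $\epsilon$-critical point $x_K$ with $f(x_K)\le f(x_0)$ after at most $(n+1)(K+1)$ evaluations. For every $\Delta>0$,*

$$K\le\frac{16F}{\epsilon\Delta}+\frac{128R^2\omega(\Delta)^2}{\epsilon^2}+\left|\log_2\frac{\Delta_0}{\Delta}\right|+3. \tag{3.4}$$

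*Proof.* Let $\bar\Delta\in(\Delta/2,\Delta]$ have the form $2^i\Delta_0$ with $i\in\mathbb Z$.

A successful iteration with $\Delta_k\ge\bar\Delta$ decreases $f$ by at least $\epsilon\Delta/8$. No iteration increases $f$, so there are at most $8F/(\epsilon\Delta)$ of these. By Lemma 3.1 and (2.1), there are at most $1+64R^2\omega(\Delta)^2/\epsilon^2$ unsuccessful iterations with $\Delta_k\le\bar\Delta$.

The nonnegative integer $|\log_2(\Delta_k/\bar\Delta)|$ increases by one at iterations of these two kinds and decreases by one at all others. Thus the number of other iterations exceeds the number already counted by at most $|\log_2(\Delta_0/\bar\Delta)|$. This proves (3.4). The returned point is $\epsilon$-critical by (3.3). □

Taking $\Delta=\sqrt\epsilon$ shows that *every* admissible radial function gives $o(\epsilon^{-2})$ iterations. To state the rates for the usual choices, define for $\beta>2$

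$$\Delta_\beta=\left(\frac{\epsilon F}{R^2}\right)^{\frac1{\beta-1}},\qquad N_\beta=\frac{F}{\epsilon\Delta_\beta}=\frac{R^2\Delta_\beta^{\beta-2}}{\epsilon^2}=\left(\frac{F^{\beta-2}R^2}{\epsilon^\beta}\right)^{\frac1{\beta-1}}. \tag{3.5}$$

**Corollary 3.3.** *Let $\phi=r^\beta$ with $2<\beta<4$, or let $\phi$ be a Gaussian or multiquadric and put $\beta=4$. Under the assumptions of Theorem 3.2, Algorithm 1 uses at most*

$$C_\phi\, n\left(N_\beta+1+|\log_2(\Delta_0/\Delta_\beta)|\right)$$

*evaluations, where $C_\phi$ depends only on $\phi$.*

*Proof.* Take $\Delta=\Delta_\beta$ in (3.4). □

In particular, $N_3=F^{1/2}R\,\epsilon^{-3/2}$ and $N_4=(FR)^{2/3}\epsilon^{-4/3}$.

## 4 Optimality for Polyharmonic Radial Functions

In this section $\psi=0$, $x_0=0$, and $\phi=r^\beta$ with $2<\beta<4$. Constants $C$ and $c$ may depend on $n$ and $\beta$.

The hard function hides a descending channel in a rising background. That device goes back to Vavasis [13]; see also [4]. The optimality of gradient descent in fixed dimension is the subject of [22]. Those works impose pointwise derivative bounds, whereas we must control an integral over all of $\mathbb R^n$. A channel that is both deep and narrow has too large a seminorm. We therefore divide its depth among nested channels of different widths.

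### 4.1 Estimating the Seminorm

By [14, Chapter 8], $\|\lambda\|_\phi^2=c\int|\hat\lambda(\xi)|^2\|\xi\|^{-n-\beta}d\xi$. A change of variables and the Cauchy–Schwarz inequality give

$$|g(\cdot/\rho)|_\phi=\rho^{-\beta/2}|g|_\phi,\qquad |g|_\phi^2\le C\int|\hat g(\xi)|^2\|\xi\|^{n+\beta}d\xi, \tag{4.1}$$

the second for $g\in H^{(n+\beta)/2}(\mathbb R^n)$. Fix an integer $s>(n+\beta)/2$.

**Lemma 4.1.** *Let $g$ be smooth and supported in a finite union of closed balls $B_\alpha$ of radii $r_\alpha$. Suppose that $|g|\le A$ and that $\|D^sg(x)\|\le A\max\{r_\alpha^{-s}:x\in B_\alpha\}$ on this union. Then*

$$|g|_\phi^2\le CA^2\sum_\alpha r_\alpha^{-\beta}.$$

*Proof.* Let $\delta_z^s$ denote the $s$th forward difference with step $z$. By Plancherel's theorem, the integral in (4.1) is a constant multiple of

$$\iint|\delta_z^sg(x)|^2\,\|z\|^{-2n-\beta}\,dx\,dz .$$

If $\delta_z^sg(x)\ne0$, then the segment $[x,x+sz]$ meets one of the balls. If $B_\alpha$ is the smallest ball that it meets, then $|\delta_z^sg(x)|\le CA\min\{1,\|z\|/r_\alpha\}^s$. For a given $z$, the points $x$ whose segment meets $B_\alpha$ have measure at most $Cr_\alpha^{n-1}(r_\alpha+\|z\|)$. Integrate in $z$ and sum over $\alpha$. □

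### 4.2 Nested Channels

Write $x=(t,y)\in\mathbb R\times\mathbb R^d$, where $d=n-1\ge16$, and call $t$ *time*. Fix a smooth function $\theta$ with $\theta=1$ on $(-\infty,1]$, $\theta=0$ on $[2,\infty)$, and $\theta'<0$ on $(1,2)$. The *well* $(c,r)$ is the function $y\mapsto\theta(\|y-c\|/r)$. Its *floor* is the ball on which it equals one.

**Scales.** Let $\bar W$ be a large constant depending only on $n$. For $W\in[\bar W,\bar W^{1.1}]$ put

$$W_j=W^{(1.1)^j}\ \ (j\ge-2),\qquad a_j=\lceil W_{j+2}/W_{j+1}\rceil\ \ (j\ge1),\qquad M_j=a_1\cdots a_j ,$$

with $a_0=0$ and $M_0=1$. For large $\bar W$,

$$W_j\ge5W_{j-1},\qquad W_{j+2}/W_2\le M_j\le2W_{j+2}/W_2. \tag{4.2}$$

**Random points.** Take a tree with root $o$ at level $J\ge1$, in which each node at level $j$ has $a_j$ ordered children. Write $v^+$ for the parent of $v$. Each node $v$ at level $j$ has an entrance $c_v$ and an exit $e_v$ in $\mathbb R^d$. We set $c_o=0$. The *offsets* $c_v-c_{v^+}$ and $e_v-c_v$ are all independent, and they are uniform in the centered balls of radii $W_{j+1}/2$ and $W_j/2$, respectively.

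The *room* of $v$ is the well $(c_v,W_j)$. The *door* of $v$ is the well $(e_v,W_{j-1})$.

**Profiles.** Each node $v$ at level $j$ has a time interval $I_v$ and a profile $\Pi_v(t,y)$, defined for $t\in I_v$. The profile starts as the room of $v$ and goes through the following operations.

1. It narrows to radius $W_{j-2}$.
2. For each child $u$ in turn, it moves to $c_u$ and widens to radius $W_{j-1}$. Then the interval $I_u$ elapses.
3. It moves to $e_v$, waits, and widens to radius $W_{j-1}$. It is now the door of $v$.

Each narrowing, move, widening, or wait takes time $W_j$. A changing center or radius equals $(1-\mu)\cdot\text{old}+\mu\cdot\text{new}$, where $\mu=1-\theta(1+\tau/W_j)$ and $\tau$ is the elapsed time.

On a child's interval $I_u$, the profile $\Pi_v$ equals the room of $u$ until $u$ waits. During that wait it equals

$$(1-\mu)(\text{room of }u)+\mu(\text{door of }u), \tag{4.3}$$

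with the function $\mu$ of that wait. Afterwards it equals the door of $u$.

By (4.2), once the initial narrowing is over, $\Pi_v$ is supported in the floor of the room of $v$. In particular, (4.3) is nonincreasing in $t$.

The length $\ell_j$ of $I_v$ satisfies $\ell_0=4W_0$ and $\ell_j=a_j\ell_{j-1}+(2a_j+4)W_j$. Dividing by $M_j$ and using $\sum_jW_j/W_{j+1}<\infty$ gives $\ell_j\le CM_j$. Put $L=\ell_J$ and $I_o=[2L,3L]$. Note that $L\geq 4W_J$.

We give the root a formal parent $*$, whose profile is defined on $[-2L,4L]$. This profile is the well $(0,L)$ until time $L$. It narrows smoothly to the room of $o$ during $[L,2L]$, by the same rule with duration $L$. On $I_o$ it behaves like any parent profile, and it then remains the door of $o$.

**The function.** If $I_v$ starts at time $t_v$, let $S_v(t)=W_j+2(t-t_v)$. Let $S_*(t)=L\,\bar S(t/L)$. Here $\bar S\ge0$ is a fixed smooth function, supported in $[-2,4]$ and nondecreasing on $(-\infty,3]$, with $\bar S(\tau)=2\tau+3$ on $[-1,3]$.

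Fix a smooth $\kappa$ with $\kappa=0$ on $[0,1]$, $\kappa'>0$ on $(1,\infty)$, and $\kappa(r)=r^2$ for $r\ge2$. Define

$$V=\sqrt{t^2+L^2+L^2\kappa(\|y\|/L)},\qquad f=V-S_*\Pi_*-\sum_v\mathbf 1_{I_v}(t)\,S_v\,(\Pi_v-\Pi_{v^+}). \tag{4.4}$$

Each difference $\Pi_v-\Pi_{v^+}$ vanishes to infinite order at the ends of $I_v$, so $f$ is smooth.

At a given time $t$, let $S$ and $\Pi$ belong to the lowest node whose interval contains $t$, or to $*$ if there is none. Then $\Pi$ is a single well. Summation by parts gives

$$f=V-S\,\Pi-\sum_{v:\ t\in I_v}(S_{v^+}-S_v)\,\Pi_{v^+}. \tag{4.5}$$

The coefficients $S_{v^+}-S_v$ are nonnegative and constant on $I_v$.

**Lemma 4.2.** *We have $f(0)-\inf f\le CM_J$ and $|f|_\phi^2\le CM_J$.*

*Proof.* By (4.5), $0\le V-f\le S_*\le CL$. Since $V\geq0$ and $V(0)=L$, the first bound follows.

Write $V=LV_0(\cdot/L)$. The difference $V_0-\sqrt{1+\|x\|^2}$ is supported in $\|y\|\le2$, and it and all its derivatives are $O(1/(1+|t|))$. Its seminorm is therefore finite by (4.1). A dyadic partition of unity splits $\sqrt{1+\|x\|^2}$ into pieces whose seminorms are $O(2^{i(1-\beta/2)})$, by Lemma 4.1. These are summable. Hence $|V|_\phi^2\le CL^{2-\beta}$.

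Let $H_j$ be the sum of the terms in (4.4) with $v$ at level $j$. At each time it involves at most four wells. Their radii are at least $W_{j-2}$, and their coefficients are at most $CW_{j+2}$. Centers and radii change at bounded speed, and every operation on a well lasts at least as long as its radius. Thus a term of current radius $r$ has $s$th derivatives bounded by $CW_{j+2}r^{-s}$.

Cut the trajectories of these wells into $O(L/W_{j-2})$ time slices of length at most $W_{j-2}$. Each slice lies in a ball whose radius is comparable to that of its well. Lemma 4.1 gives

$$|H_j|_\phi^2\le C\,W_{j+2}^2\,L\,W_{j-2}^{-\beta-1}\le CL\,W_{j-2}^{-0.07},$$

because $2(1.1)^4<2.93$ and $\beta>2$. The same estimate, with $j=J+1$, covers $S_*\Pi_*$. Summing the seminorms gives $|f|_\phi\le C\sqrt L$. □

**Lemma 4.3.** *There is an absolute constant $c_0>0$ such that $\|\nabla f(t,y)\|\le c_0$ implies $3L\le t\le4L$ and $\|y-e_o\|\le2W_{J-1}$.*

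*Proof.* Suppose that $\|\nabla f\|\le c_0$ at a point outside this set.

For $|t|\ge L$ we have $\|\nabla V\|\ge1/3$. If $t\le-L$, subtracting $S_*\Pi_*$ decreases the negative time derivative of $V$ and increases its nonnegative radial derivative in $y$. If $t>3L$, or if $t\in[2L,3L]$ and $\|y\|>L$, then $f=V$ near the point. These cases are therefore impossible.

We claim that in the remaining cases

$$S\,\|\nabla_y\Pi\|\le c_0,\qquad\text{and either }\ \Pi>0.9\ \text{ or }\ \partial_tV\ge0.6. \tag{4.6}$$

Let $t\in[-L,2L]$. Both $V$ and $-S\Pi$ are nondecreasing functions of $\|y\|$, so each has $y$-gradient of norm at most $c_0$. For small $c_0$, the bound on $\nabla_yV$ forces $\theta(\|y\|/L)>0.9$ and $\kappa(\|y\|/L)\le1/2$. Hence $\Pi>0.9$ if $t\le L$, and $\partial_tV\ge0.6$ if $t\ge L$.

Let $t\in[2L,3L]$ and $\|y\|\le L$. Then $\nabla_yV=0$ and $\partial_tV\ge0.6$. Every other well in (4.5) either equals one on the support of $\Pi$ or is concentric with $\Pi$. Their gradients cannot cancel that of $\Pi$. This proves (4.6).

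Since $S$ is at least the radius of $\Pi$, (4.6) gives $|\theta'|\le c_0$ at the argument of $\Pi$. For small $c_0$ it follows that $\Pi<0.1$ or $\Pi>0.9$. The bounded speeds also give $|S\,\partial_t\Pi|\le C_1c_0$, with $C_1$ absolute.

The last sum in (4.5) is nonincreasing in $t$, and its time derivative vanishes on the support of $\Pi$. Also $S'=2$. Therefore

$$\partial_tf\ge0.6-0.2-C_1c_0\ \text{ if }\Pi<0.1,\qquad \partial_tf\le1-1.8+C_1c_0\ \text{ if }\Pi>0.9 .$$

For small $c_0$, both contradict $\|\nabla f\|\le c_0$. □

### 4.3 Counting Queries

We allow a query to return the value and all derivatives of $f$ at a point. The output counts as a final query.

**Lemma 4.4.** *An algorithm making $Q<M_J/66$ queries finds a point with $\|\nabla f\|\le c_0$ with probability at most $1/5$.*

*Proof.* We may fix the algorithm's own randomness. List the entrances and exits in the order of their visits as $P_0=c_o,\dots,P_K=e_o$, so that $K\ge M_J$. Every move goes from some $P_k$ to $P_{k+1}$. Let $\xi_k$ be the offset defining $P_k$. The *level* of $k$ is the level of the node to which $P_k$ belongs.

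At each time, (4.4) expresses $V-f$ as a combination of wells with nonrandom coefficients. Assign each well that is not in a move to the point $P_k$ at its center. Assign a moving well to its origin while $\mu\le1/2$ and to its destination afterwards. Let $Z_k\subset\mathbb R^n$ be the closure of the union of the supports assigned to $P_k$, and put $Z_{\ge k}=\bigcup_{i\ge k}Z_i$. The set $T_k$ of times occurring in $Z_k$ is nonrandom. We use three facts.

(a) Off the closed set $Z_{\ge k-1}$, the function $f$ agrees with a function $f_k$ determined by $\xi_1,\dots,\xi_{k-1}$. To obtain $f_k$, retain only the wells assigned to $P_0,\dots,P_{k-2}$.

(b) Let $k\ge1$ have level $j$. Given all other offsets, a fixed point lies in $Z_k$ with probability at most

$$p_j=(8W_{j-1}/W_j)^d=8^dW_j^{-d/11}.$$

Indeed, each time section of $Z_k$ lies in a ball whose center is a fixed vector plus $\mu'\xi_k$, with $\mu'\ge1/2$. For an exit, this ball has radius $2W_{j-1}$ and $\xi_k$ ranges over a ball of radius $W_j/2$. For an entrance, the radii are $2W_j$ and $W_{j+1}/2$, which have a smaller ratio.

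(c) If $P_k$ belongs to $v\ne o$, then $Z_k$ is contained in the set $Z_i$ of the entrance $P_i=c_{v^+}$. Also, each time belongs to at most four of the sets $T_k$ at any one level.

Call an index $k\geq1$ *lucky* if some query lies in $Z_k$ and no earlier query lies in $Z_{\ge k-1}$. Call an index of level $j$ *heavy* if at least $q_j=2^jM_{j+1}$ queries have their time in $T_k$.

Run the algorithm on $f_k$, answering arbitrarily where $f_k$ is not smooth. Its queries do not depend on $\xi_k$. If $k$ is lucky, then by (a) the true run makes the same queries up to and including the lucky one. Apply (b) to the first $q_j$ queries of the auxiliary run with time in $T_k$. This shows that $k$ is lucky but not heavy with probability at most $q_jp_j$.

Suppose that the algorithm succeeds. By Lemma 4.3, some query lies in $Z_K$. For each $k=1,\dots,K$, consider the first query in $Z_{\ge k-1}$. The indices $k$ for which this query is not in $Z_{\ge k}$ have distinct first queries, so there are at most $Q$ of them.

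Charge every other $k$ to the least $k'\ge k$ such that this query lies in $Z_{k'}$. Then $k'$ is lucky. If $P_{k'}$ belongs to $v\ne o$, then (c) and the minimality of $k'$ show that $c_{v^+}$ precedes $P_k$. So $P_k$ belongs to the subtree of $v^+$. An index of level $j$ therefore receives at most $4M_{j+1}$ charges. This bound also holds for the exit of the root.

By (c), at most $4Q/q_j$ indices of level $j$ are heavy. Hence heavy indices receive at most $32Q$ charges in total. Let $X$ be $\sum 4M_{j+1}$ over the indices that are lucky but not heavy, where $j$ is the level of the index. Success implies $M_J\le33Q+X$. On the other hand, (4.2) gives

$$\mathbb E X\le\sum_{j=0}^J\frac{2M_J}{M_j}\,q_jp_j\cdot4M_{j+1}\le32\cdot8^dM_J\sum_{j\ge0}2^jW_j^{1.452-d/11}.$$

Here $1.452=2(1.1)^3-(1.1)^2<16/11$. For large $\bar W$ we thus have $\mathbb EX\le M_J/10$. Success requires $X>M_J/2$, and Markov's inequality finishes the proof. □

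**Theorem 4.5.** *Let $\phi=r^\beta$ with $2<\beta<4$, and let $n\ge17$. There is $c=c(n,\beta)>0$ such that the following holds whenever $N_\beta\ge1/c$. Every randomized algorithm that returns an $\epsilon$-critical point with probability at least $2/3$ for each smooth $f\in\mathcal F(0,F,R)$ needs at least $cN_\beta$ queries in the worst case. This remains true if each query returns all derivatives of $f$.*

*Proof.* With $f$ from (4.4), put $\tilde f=(\epsilon\Delta_\beta/c_0)f(\cdot/\Delta_\beta)$. Its $\epsilon$-critical points correspond to the points with $\|\nabla f\|\le c_0$. By Lemma 4.2, (4.1), and (3.5),

$$\tilde f(0)-\inf\tilde f\le CF\,M_J/N_\beta,\qquad|\tilde f|_\phi^2\le CR^2M_J/N_\beta .$$

As $J$ and $W$ vary, $W_{J+2}$ takes every sufficiently large value. By (4.2), we can choose them so that $M_J$ is at most $N_\beta/C$ and at least a constant multiple of $N_\beta$. Then $\tilde f\in\mathcal F(0,F,R)$ for all offsets, and Lemma 4.4 applies. □

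With $\Delta_0=\Delta_\beta$, Algorithm 1 is therefore optimal up to a factor depending only on $n$ and $\beta$. Any other initial radius adds only a logarithmic term.

### 4.4 Higher-Order Tails

For $\beta\ge4$, the polyharmonic radial function is $\pm r^\beta$, or $\pm r^\beta\log r$ if $\beta$ is an even integer. In the definitions of Section 2, polynomials of degree at most $q=\lfloor\beta/2\rfloor$ then replace the affine functions. The Fourier formula for $\|\lambda\|_\phi$ and the projection property (2.1) continue to hold [14, Chapters 8 and 10].

**Corollary 4.6.** *Fix $\beta>2$, $n\ge17$, and $F,R>0$. For the polyharmonic radial function of exponent $\beta$, the optimal worst-case number of evaluations on $\mathcal F(0,F,R)$ is $\Theta(\epsilon^{-\beta/(\beta-1)})$ as $\epsilon\to0$. This holds for both deterministic and randomized algorithms.*

*Proof.* Only $\beta\ge4$ remains. The lower bound used nothing about $\phi$ beyond (4.1) and $\beta>2$.

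For the upper bound, fix a minimal unisolvent set $\mathcal U=\{u_i\}$ for degree $q$, with Lagrange polynomials $l_i$. If $g$ vanishes on $\mathcal U$, then $g(x)=\lambda_x(g)$, where $\lambda_x=\delta_x-\sum_il_i(x)\delta_{u_i}$. As a function of $x$ in the unit ball, $\hat\lambda_x(\xi)$ has $C^{1,1/2}$ norm $O(\min\{\|\xi\|^{q+1},\|\xi\|^{3/2}\})$. This bound is square integrable against $\|\xi\|^{-n-\beta}$. Hence $\|g\|_{C^{1,1/2}}\le C|g|_\phi$ on the unit ball.

Modify Algorithm 1 by also evaluating $f$ on $x_k+\Delta_k\mathcal U$ and on $\mathcal S_{h_k}(x_k)$ before forming $m_k$. The rescaled Hölder estimate lets us choose $h_k$ so that $\|\nabla(f-m_k)(x_k)\|\le\epsilon/16$.

The difference $d=m_{k+1}-m_k$ vanishes on $x_k+\Delta_k\mathcal U$. Hence $\|\nabla d\|\le C\Delta_k^{\beta/2-1}|d|_\phi$ on the trust region. The proof of Lemma 3.1 still gives a point there with $\|\nabla d\|\ge\epsilon/4$. The count in Theorem 3.2 now applies with $C\Delta^{\beta/2-1}$ in place of $\omega(\Delta)$. □

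## 5 A Lower Bound for Gaussians and Multiquadrics

We now let $n$ grow and ask whether the factors $n$ and $N_4$ in Corollary 3.3 must multiply. Throughout this section, $\phi$ is a fixed Gaussian or multiquadric. Of the notation in Section 4 we retain only $\theta$.

The native functions are now analytic, so we cannot hide information by keeping supports disjoint. We store it in a quadratic form instead, and we reduce from a communication problem. Lifting theorems of the kind used below were applied to discrete local search in [2].

### 5.1 Quadratic Forms

**Lemma 5.1.** *There is a linear map $H\mapsto g_H$ from $n\times n$ matrices into the native space such that $g_H(x)=x^THx$ for $\|x\|=1$ and $|g_H|_\phi\le C_\phi\|H\|_F$.*

*Proof.* Write $\phi(r)=\Phi(r^2)$. For unit vectors $x,y$,

$$\phi(\|x-y\|)=\sum_{k\geq0}c_k(x^Ty)^k,\qquad c_k=(-2)^k\Phi^{(k)}(2)/k!,$$

and $c_k>0$ for $k\ge2$. If $\lambda$ is supported on the sphere and annihilates the affine functions, it follows that $\|\lambda\|_\phi^2\ge c_2\|\sum_i\lambda_iy_iy_i^T\|_F^2$. Therefore

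$$\lambda(x^THx)\le c_2^{-1/2}\|H\|_F\|\lambda\|_\phi .$$

So every interpolant of $x^THx$ on a subset of the sphere has seminorm at most $c_2^{-1/2}\|H\|_F$.

Take nested finite subsets with dense union, the first containing $n+1$ affinely independent points. By orthogonality, the interpolants converge in seminorm. They also converge pointwise, because they agree on the first subset. Let $g_H$ be the limit. □

### 5.2 A Search Problem

Fix $J\ge4$. Let $B=2^b$ be large and put $T=B^J$. Asymptotic notation refers to $B\to\infty$ with $J$ fixed.

Take the $B$-ary tree with its root at level $J$ and $T$ leaves at level $0$. Each node $\nu$ at level $j<J$ has a *share* in $\{\pm1\}^{(j+1)b}$. The *key* $K_\nu\in\{\pm1\}^{jb}$ of a node at level $j\ge1$ is the coordinatewise product of its children's shares. A leaf has the empty key.

Each node $\nu$ at level $j<J$ also has a table of $B^j$ cells, indexed by $\{\pm1\}^{jb}$. Each cell holds $Jb+1$ bits. Cell $K_\nu$ is marked and contains the share of $\nu$. The other cells are blank. The task is to find the key of the root. On inputs not of this form, every answer is accepted.

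**Lemma 5.2.** *If the shares are independent and uniform, an algorithm that reads $Q$ cells finds the key of the root with probability at most $(4Q+1)/T$.*

*Proof.* A node is *found* when its marked cell is read. It is *guessed* if it is found and is a leaf, or if it is found while one of its children is still unfound.

A transcript imposes separate conditions on the different groups of sibling shares. Consequently, while a node and one of its children are both unfound, the node's key is uniform on the values not yet excluded. If some child of the root remains unfound, the answer is thus correct with probability $1/T$.

Otherwise the subtrees of the guessed nodes cover all leaves. Give a guessed node at level $j$ the weight $B^j$, so that the total weight is at least $T$. Each of the first $B^j/2$ reads of a table produces a guess with conditional probability at most $2B^{-j}$. Such reads contribute expected weight at most $2Q$. A node guessed later has weight at most twice the number of reads of its table. The expected total weight is therefore at most $4Q$. Apply Markov's inequality. □

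We use the following case of the lifting theorem of Chattopadhyay, Filmus, Koroth, Meir, and Pitassi.

**Theorem 5.3** ([7, Theorem 1.2]). *There is an absolute constant $C$ with the following property. Consider a search problem on $s$ bits, and let $\ell\ge C\log s$. Replace each bit by the inner product modulo 2 of two $\ell$-bit strings, one held by Alice and one by Bob. Every public-coin protocol that solves the resulting problem with error $\eta>0$ uses $\Omega((D-O(1))\ell)$ bits. Here $D$ is the randomized query complexity of the original problem with error $\eta+2^{-\ell/16}$.*

Let $p$ be a multiple of four and put $\ell=\lfloor p/(4(Jb+1))\rfloor$. Split every bit of every cell between Alice and Bob in this way. Each player encodes their strings for a cell by a binary code of length $p/2$, size $2^{p/4}$, and distance at least $p/20$. Such a code exists by the Gilbert–Varshamov bound.

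Concatenating the two codewords gives a *cell vector* in $\{\pm p^{-1/2}\}^p$. Let $M_j$ be the $p\times T$ matrix of cell vectors at level $j$. Distinct possible cell vectors are more than $0.4$ apart. We define the decoders

$$D_i(w)=\sum_M\operatorname{bit}_i(M)\,\theta(10\|w-M\|),$$

where the sum is over all possible cell vectors. The mark $\operatorname{bit}_0$ takes values in $\{0,1\}$, and the other bits take values in $\{\pm1\}$. Each decoder has gradient $O(1)$ and returns the correct bit within distance $0.1$ of a cell vector.

### 5.3 A Potential Whose Critical Points Reveal the Key

Put $\Lambda=B^{1/J}$. For $0\le j<J$ and $1\le i\le B$, introduce a switch $t_{j,i}\in\mathbb R$, a pointer $z_{j,i}\in\mathbb R^{jb}$, and a register $w_{j,i}\in\mathbb R^p$. Let $u$ collect all these variables.

A switch is *off* if it is below $1/3$ and *on* if it is above $2/3$. Define $\pi_j\in\mathbb R^B$ by

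$$(\pi_j)_i=\theta(3t_{j,i})\prod_{i'<i}\big(1-\theta(3t_{j,i'})\big).$$

When every switch of level $j$ is on or off, $\pi_j$ selects the first one that is off. With $\kappa$ ranging over $\{\pm1\}^{jb}$, let

$$a_{j,i}=\pi_{J-1}\otimes\cdots\otimes\pi_{j+1}\otimes e_i\otimes\big(\theta(4\|z_{j,i}-\kappa\|)\big)_\kappa\in\mathbb R^T,$$

$$\alpha_{j,i}=\sum_\kappa\theta(4\|z_{j,i}-\kappa\|),\qquad v_{j,i}=D_0(w_{j,i})\sum_\kappa\theta(8\|z_{j,i}-\kappa\|),$$

$$(y_j)_l=\prod_{i=1}^B\big(1-\theta(3v_{j,i})\big)D_l(w_{j,i}),\qquad 1\le l\le(j+1)b .$$

The vector $a_{j,i}$ addresses a cell, $v_{j,i}$ tests its mark, and $y_j$ multiplies the shares. We have $\|a_{j,i}\|_1\le1$. The derivative of $a_{j,i}$ with respect to any one switch or pointer is $O(1)$ in the same norm.

Fix a smooth map $\chi:\mathbb R^p\to\mathbb R^p$ with $\|\chi\|\le4$, $\|D\chi\|\le1$, and $\chi(w)=w$ for $\|w\|\le3$. Omitting the subscripts $j,i$ inside the brackets, set

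$$U_j=\sum_i\left[\Lambda\left(\tfrac12\|w\|^2-\chi(w)^TM_ja+\tfrac12\alpha^2\right)+\tfrac12(t-v)^2-v\right]+\frac1{2B\Lambda}\sum_i\|z_{j+1,i}-y_j\|^2. \tag{5.1}$$

The last sum is absent for $j=J-1$. Finally, let $U=\sum_jA_jU_j$, where $A_j=A_0(B\Lambda^2)^j$ and $A_0>0$.

**Lemma 5.4.** *Let $B$ be sufficiently large and let the tables be valid. Suppose that the gradient of $U$ with respect to each switch, pointer, and register of level $j$ has norm at most $B^{-3}A_j$, for every $j$. Then $y_{J-1}$ is the key of the root.*

*Proof.* Every pointer satisfies $\|z\|_\infty\le2$. Otherwise its gradient would be $A_jB^{-2}\Lambda^{-3}(z-y_{j-1})$, which is too large because $\Lambda^3\le B^{3/4}$.

Regard the last sum in (5.1) as a function of $v_{j,i}$ and the numbers $D_l(w_{j,i})$, for one fixed $i$. By the bound on the pointers, the absolute values of its partial derivatives sum to $O(\Lambda^{-1}\log B)=o(1)$. Lower levels contribute $O(A_{j-1}B\Lambda)=o(A_j)$ to the derivative of $U$ in a switch of level $j$. Hence $t-v=o(1)$ for every switch.

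Call level $j$ *settled* if, at each higher level, every switch is on or off and at least one is off. Level $J-1$ is settled. At a settled level, the pair $(j,i)$ refers to a definite node $\nu$. Moreover, $M_ja=\alpha M$, where $M$ is the vector of the cell of $\nu$ whose index is nearest to $z$.

The condition on the register gives $\Lambda\|w-\alpha D\chi(w)^TM\|=O(1)$. Thus $\|w\|\leq3$ and $\|w-\alpha M\|<0.1$. If $\sum_\kappa\theta(8\|z-\kappa\|)>0$, then $\alpha=1$, so the decoders are correct and locally constant. If this sum vanishes, then $v$ and $y_j$ vanish for every value of $w$.

In both cases only the first term in (5.1) contributes to the gradient in $w$. Hence $\Lambda\|w-\alpha M\|\le B^{-3}$. Also in both cases, $v$ and its $z$-gradient agree with those of $\theta(8\|z-K_\nu\|)$.

The $z$-gradient of the first term in (5.1) is now $\Lambda(\alpha-w^TM)\nabla\alpha=O(B^{-3})$. For $j\ge1$, the condition on the pointer becomes

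$$-(1+o(1))\,\nabla_z\theta(8\|z-K_\nu\|)+B^{-2}\Lambda^{-3}(z-y_{j-1})=O(B^{-3}). \tag{5.2}$$

The second term is $o(1)$, so $v\notin[0.1,0.9]$. For $j=0$ we have $v=1$. Thus every switch at a settled level is on or off. If it is on, then $v>0.9$ and the register yields the correct share.

Let $j$ be the lowest settled level. All its switches are on: this is automatic for $j=0$, and otherwise an off switch would settle level $j-1$. So $y_j$ is the key of the selected parent node.

Suppose that $j<J-1$, and apply (5.2) to the first off switch at level $j+1$. There $y_j=K_\nu$ and $\|z-K_\nu\|\ge1/8$. Both terms on the left are nonnegative multiples of $z-K_\nu$. This gives $B^{-2}\Lambda^{-3}=O(B^{-3})$, a contradiction. Hence $j=J-1$. □

### 5.4 The Lower Bound

**Theorem 5.5.** *Let $\phi$ be a Gaussian or multiquadric, and let $0<\delta<1$. Suppose that $N_4=(FR/\epsilon^2)^{2/3}$ exceeds a constant depending on $\phi$ and $\delta$, that $F^2\le\epsilon R$, and that $n\ge N_4$. Then there is a smooth $\psi$ with the following property. Every randomized algorithm that returns an $\epsilon$-critical point with probability at least $2/3$ for each $f\in\mathcal F(\psi,F,R)$ needs at least*

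$$nN_4^{1-\delta}/\log n$$

*function values in the worst case.*

*Proof.* Write $N=N_4$ and $\Delta=\Delta_4$. Then $\epsilon\Delta N=F$ and $N\epsilon^2/\Delta^2=R^2$. The condition $F^2\le\epsilon R$ says that $\Delta^2N\le1$.

Fix $J\ge4$ with $(J-2)/(J+16)>1-\delta$. Let $B$ be the largest power of two with $B^{J+16}\le N$. Put $p=4\lfloor n/(16JB)\rfloor$ and $A_0=4B^3\epsilon\Delta$.

Add independent Gaussian noise of standard deviation $\varsigma=B^{-6}/(100\sqrt{JTp})$ to every entry of the mat@rices $M_j$. With probability at least $1-10^{-4}$, the noise has Frobenius norm at most $B^{-6}$. It then changes each level-$j$ gradient of $U$ by at most $B^{-3}A_j/4$.

*Embedding.* Put $r_j=\Delta B^{j/2-1}$. Form a vector from all the blocks $r_j\chi(w_{j,i})$ and $r_ja_{j,i}$. Its norm is at most $1/2$, since $\Delta^2T\le1$. Append one positive coordinate to obtain a unit vector $P(u)$. The vectors $u$ and $P(u)$ together have at most $n$ coordinates, and we pad $P$ with zeros to make the total $n$.

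A variable of level $j$ affects only blocks of levels at most $j$, together with the appended coordinate. The derivative of $P$ with respect to it therefore has norm $O(\sqrt B\,r_j)\le\Delta B^j$.

We can write $U(u)=U^0(u)+P(u)^THP(u)$, where $U^0$ does not depend on the tables. The matrix $H$ consists of $JB$ blocks $-\Lambda A_jr_j^{-2}M_j$. Since $\Lambda^{2J}=B^2$, we have $\Lambda A_jr_j^{-2}\le4\Lambda B^7\epsilon/\Delta$. Consequently,

$$\|H\|_F^2=O(\Lambda^2B^{15}T\epsilon^2/\Delta^2)=o(R^2),\qquad U(0)-\inf U=O(A_{J-1}B\Lambda)=o(F). \tag{5.3}$$

For a small $\sigma>0$, introduce coordinates $(u,\zeta)$ on $\mathbb R^n$ by $x=(\sigma u,\ P(u)+\sigma\zeta)$. Define

$$\psi=U^0(u)+\|\zeta\|^2,\qquad f=\psi+g_H,\qquad x_0=(0,P(0)),$$

with $H$ padded by zeros on the first group of coordinates. A translation moves $x_0$ to any prescribed point. Lemma 5.1 and (5.3) give $|f-\psi|_\phi\le R$ and $g_H(0,P(u))=P(u)^THP(u)$.

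We next choose $\sigma$. In this step, constants may depend on everything except $\sigma$, the tables, and the bounded noise. By (2.2), $\nabla g_H$ is Lipschitz continuous. Also $U^0\ge c\|u\|^2-C$. Thus $\liminf_{\sigma\to0}\inf f\ge\inf U$, uniformly in the tables and the noise. By (5.3), $f\in\mathcal F(\psi,F,R)$ for small $\sigma$.

Inspecting the switch, pointer, and register derivatives in that order shows that $\|u\|\le C(1+\|\nabla U^0(u)\|)$. In the new coordinates,

$$\nabla_uf=\nabla U^0+O(1+\sigma\|u\|+\sigma\|\zeta\|),\qquad \nabla_\zeta f=2\zeta+\sigma\,O(1+\sigma\|u\|+\sigma\|\zeta\|).$$

So $(u,\zeta)$ stays bounded at $\epsilon$-critical points as $\sigma\to0$. At these points $\nabla_uf=\nabla U+O(\sigma)$.

By the chain rule, each level-$j$ part of $\nabla_uf$ at an $\epsilon$-critical point has norm at most $\epsilon(\sigma+\Delta B^j)\le B^{-3}A_j/2$, for small $\sigma$. Fix $\sigma$ so small that Lemma 5.4 applies to the noiseless potential. Every $\epsilon$-critical point of $f$ then reveals the key of the root.

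*Simulation.* Consider an algorithm that uses $Q$ evaluations. We may assume $Q\le n^2$. Each value of $f-\psi$ is a known linear functional of the noisy matrices. Orthogonalize each new functional against the earlier ones. An informative answer is then equivalent to a Gaussian variable with conditional variance $\varsigma^2$. Its conditional mean is the inner product of a known unit vector with the noiseless matrices.

This mean is the sum of a number known to Alice and a number known to Bob, each of magnitude at most $\sqrt{JT}$. The players announce their numbers to precision $\varsigma/(1000Q)$, using $O(\log n)$ bits. They add Gaussian noise drawn from their public randomness. The simulated transcript is within total variation distance $10^{-3}$ of the true one.

The players thus solve the search problem with error at most $0.35$, using $O(Q\log n)$ bits. By Lemma 5.2, its randomized query complexity with error $1/2$ is at least $(T-2)/8$. Theorem 5.3 gives

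$$Q\log n=\Omega(T\ell)=\Omega(nB^{J-2})=\Omega\big(nN^{(J-2)/(J+16)}\big).$$

For large $N$ this exceeds $nN^{1-\delta}$. □

The condition $F^2\le\epsilon R$ excludes the limit $\epsilon\to0$ with $F$ and $R$ fixed. It still leaves a full range of parameters: with $R=1$, it allows $F=\epsilon^a$ for every $a\in[1/2,2)$. On this range, with $n$ at least $N_4$ and polynomial in $N_4$, Corollary 3.3 is optimal up to a factor $N_4^{o(1)}$. The function $\psi$ in the proof is sharply curved, which is harmless for Algorithm 1 because Theorem 3.2 does not depend on $\psi$.

## 6 Conclusions and Perspectives

We have given one answer to the question of when RBF models pay off in a trust region. If the objective has a moderate native seminorm and every evaluation is retained, then at most $n+1$ evaluations per iteration give a dimension-free iteration bound of order $\epsilon^{-3/2}$ for the cubic and $\epsilon^{-4/3}$ for Gaussians and multiquadrics. For polyharmonic radial functions of every exponent $\beta>2$, the optimal order in each fixed dimension $n\ge17$ is $\epsilon^{-\beta/(\beta-1)}$. This is the rate usually associated with $\beta$ bounded derivatives, although the native space guarantees only about $\beta/2$.

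These rates refer to different function classes, so they do not rank radial functions on a given problem. A smoother radial function has a better exponent but a smaller native space. We have also ignored the cost and conditioning of the growing interpolation system, and we report no numerical experiments.

Three questions remain open. We do not know whether the factor $n$ is necessary for the cubic, since the constant in Theorem 4.5 depends on $n$. We have not determined the optimal dimension-free exponent for the Gaussian when $\psi=0$ and $F$ and $R$ are fixed. Finally, our lower bound for polyharmonic radial functions does not cover dimensions below 17.
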